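# The Price of Approximate Conditional Independence in Multimodal Learning with Few Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conditional independence of the modalities given the label reduces the variance of a multimodal estimator. In the framework of Wang et al., its cost is a bias equal to the χ² fitness δ of that structure. We determine how far this trade-off can be improved by an arbitrary learner, under their testing loss for inference models and with the marginal distribution of the modalities known. Consider k modalities with a symbols each, m equally likely labels, and n ≥ δ^−(4m+5)(a + log k) labeled samples, where δ ≤ 1/2. We find the minimax loss throughout this range, up to factors depending only on m. When also n ≤ ka, the linearly combined estimator has constant worst-case loss. The optimum then has order δ^(1/2) for two labels, but order (δ log(1/δ))^(1/3) for three or more. The optimal excess classification error in that regime has order δ^(1/4) in both cases. No identifiability, separation or rank condition is assumed.**

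## I. Introduction

A joint model of several modalities has many more parameters than a model of each one, so dependency structures matter most when labels are scarce. Building on [2], Wang et al. [1] combine the empirical distribution with a Markov-structured estimator, in which the modalities are independent given the label. Their loss splits into a variance, governed by a parameter count, and a bias, governed by the χ² fitness δ of the Markov structure. Their inference models [1, Eqs. (13)–(16)] are also given the true marginal distribution of the modalities. With many modalities, this marginal could replace most of the labels. The question is how much of that benefit survives when δ > 0.

Earlier guarantees impose a further link between the marginal and the label. They assume identifiable class distributions [3], or modalities that each suffice for prediction [4], [5]. Approximate conditional independence is treated in [6], with a bound that depends on the conditioning of a cross-covariance matrix. The bound in [7] contains the distance between the fitted components and the true classes, and the stable recovery theorem of [8] needs separated components. The closest minimax result is [9], which treats an exact, symmetric mixture of two Gaussians. None of these gives the optimal loss in terms of the fitness alone.

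In this work we determine that loss for finite alphabets and equally likely labels, once the sample size exceeds a polynomial in 1/δ times $a+\log k$. With fewer labels than Markov parameters, a loss proportional to δ is impossible. For two classes the optimal order is $\sqrt\delta$. As in [9], the reason is that a weak class signal enters the marginal only through its square. A third class can hide this trace, and the order becomes $(\delta\log(1/\delta))^{1/3}$. Further classes change only the constant.

The matching upper bounds come from a learner that compresses blocks of modalities using the marginal and then fits a small Markov model. The main step is to prove that this compression preserves the posterior up to the stated order, including the logarithm.

## II. Problem Formulation and Analysis

### A. Learning with a Known Marginal

Let $X=(X_1,\dots,X_k)$, where $k\ge2$ and each modality has $a\ge2$ symbols. The label $Y$ is uniform on $m\ge2$ values. As in [1], the joint distribution $P$ is positive. Write $\mu=P_X$ and $P^{(M)}=P_Y\prod_vP_{X_v|Y}$. Let $\mathcal P_\delta$ consist of all such $P$ with fitness

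$$\chi^2(P,P^{(M)})\triangleq\sum_{x,y}\frac{(P-P^{(M)})^2}{P}\le\delta .$$

For a joint distribution $A$, let $\eta^A(x)$ be its posterior vector, taken to be uniform where $A_X(x)=0$.

**Definition 1.** *The testing loss of an inference model $\hat\eta$ is the referenced χ²-divergence of [1, Eq. (16)],*

$$\mathcal L(P,\hat\eta)\triangleq\chi^2_{\mu P_Y}(P,\mu\hat\eta)=m\,\mathbb E_\mu\|\hat\eta-\eta^P\|_2^2 .$$

*Its excess error $\mathcal E(P,\hat\eta)$ is the error probability of its maximum a posteriori (MAP) rule minus the Bayes error.*

**Definition 2.** *A learner receives $\mu$ and $n$ i.i.d. labeled samples. The minimax values are*

$$\mathcal L^*\triangleq\inf_{\hat\eta}\sup_{P\in\mathcal P_\delta}\mathbb E\,\mathcal L(P,\hat\eta),\qquad \mathcal E^*\triangleq\inf_{\hat\eta}\sup_{P\in\mathcal P_\delta}\mathbb E\,\mathcal E(P,\hat\eta).$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$, and so does the meaning of "small δ".

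### B. Optimal Testing Loss

Put $\Lambda=\log(1/\delta)$ and

$$\beta_m(\delta)\triangleq\begin{cases}\sqrt\delta,&m=2,\\ (\delta\Lambda)^{1/3},&m\ge3.\end{cases}$$

**Theorem 3.** *If $0<\delta\le1/2$ and $n\ge\delta^{-(4m+5)}(a+\log k)$, then*

$$\mathcal L^*\asymp\min\Big\{\beta_m(\delta),\frac{ka}n\Big\}+\min\Big\{\delta,\frac{a^k}n\Big\},\tag{1}$$

$$\mathcal E^*\asymp\min\Big\{\delta^{1/4},\sqrt{\frac{ka}n}\Big\}+\min\Big\{\sqrt\delta,\sqrt{\frac{a^k}n}\Big\}.\tag{2}$$

*Each rate is attained by a learner that does not know δ.*

To compare with [1], let $\hat P$ be the empirical distribution and $\hat P^{(M)}=\hat P_Y\prod_v\hat P_{X_v|Y}$. With unrestricted features, the $k$-modality form of [1, Eq. (13)] is $\hat\eta_\alpha=((1-\alpha)\hat P+\alpha\hat P^{(M)})/\mu$.

**Corollary 4.** *If also $n\le ka$, then $\mathcal L^*\asymp\beta_m(\delta)$ and $\mathcal E^*\asymp\delta^{1/4}$. In contrast, $\mathbb E\,\mathcal L(P,\hat\eta_\alpha)\ge1$ at the uniform $P$, even for data-dependent $\alpha$.*

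*Proof.* The first claim follows from Theorem 3. For uniform $P$, choose $mk(a-1)$ orthonormal functions of the form $\mathbb 1\{Y=y\}\varphi(X_v)$ with $\mathbb E\varphi=0$. Both $\hat P$ and $\hat P^{(M)}$ give each function its sample mean, which has variance $1/n$. By Bessel's inequality, the expected loss is at least $mk(a-1)/n\ge1$. ∎

Two cases explain the form of $\beta_m$.

*Case 1*: Two classes differ by a weak signal spread over many modalities, worth $\epsilon$ in testing loss. The signal cancels in the marginal to first order. A misfit of order $\epsilon^2$ erases what remains, so $\epsilon\asymp\sqrt\delta$.

*Case 2*: Two classes differ on rare events of total probability $\epsilon$. The marginal reveals the difference mainly on inputs with two such events, which have probability about $\epsilon^2$. A third class can put mass about $\epsilon$ on inputs with one event and mass about $\epsilon\log(1/\epsilon)$ on inputs with two. It then absorbs the trace at a misfit of only $\epsilon^3/\log(1/\epsilon)$.

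### C. Basic Inequalities

Let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $H$ is a metric, $H^2\le\chi^2$, and $H^2\le\|p-q\|_1\le2H$. Both $H^2$ and the $\ell_1$ distance are jointly convex, contract under channels, and are subadditive over products. Cauchy–Schwarz and $p\le2q+2(\sqrt p-\sqrt q)^2$ give, respectively,

$$|\mathbb E_pF-\mathbb E_qF|^2\le2H^2(p,q)\,(\mathbb E_pF^2+\mathbb E_qF^2),\tag{3}$$

$$\mathbb E_pF\le2\mathbb E_qF+2\|F\|_\infty H^2(p,q)\qquad(F\ge0).\tag{4}$$

Let $\Phi(t)=\min\{t^2,|t|\}$. For joint distributions $A,B$ with $A$ positive, put $D(A,B)=\sum_{x,y}A_X\,\Phi((A-B)/A_X)$. Then

$$\mathbb E_{A_X}\|\eta^A-\eta^B\|_2^2\lesssim D(A,B)\le6H^2(A,B).\tag{5}$$

The first bound follows from $A_X(\eta^A-\eta^B)=A-B+(B_X-A_X)\eta^B$ and the boundedness of posteriors. For the second, considering $B\le2A$ and $B>2A$ separately bounds each summand by $3(A-B)^2/(A+B)$.

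Finally, for any real function $B$, the rule $\arg\max_yB(x,y)$ has excess error at most $\|P-B\|_1$. Hence

$$\mathcal E(P,\eta^B)\le\|P-B\|_1\ \text{ for distributions }B,\qquad \mathcal E(P,\hat\eta)\le\sqrt{\mathcal L(P,\hat\eta)}.\tag{6}$$

## III. A Markov Estimator on Compressed Blocks

### A. Block Representations

Set $\delta_0=((a+\log k)/n)^{1/(4m+5)}\le\delta$ and $h=\delta_0^4$. Among uniform mixtures of $m$ product distributions, let $\mu^\circ=\frac1m\sum_yr_y$ be closest to $\mu$ in $H$. Its components need not resemble the true classes.

Take $S\subseteq\{1,\dots,k\}$ with $|S|\le\delta_0^{-3}$, and call the maximal intervals of its complement *blocks*. For a block $B$, let $\bar r_B$ be the average of the $m$ marginals $r_{y,B}$ and the uniform distribution. Define

$$\phi_B(x_B)=\Big(\Big\lfloor\frac{r_{y,B}(x_B)}{h\,\bar r_B(x_B)}\Big\rfloor\Big)_{y\le m}.$$

This feature takes $O(h^{-m})$ values. Let $\kappa_B(\cdot|z)$ be $\bar r_B$ conditioned on $\phi_B=z$.

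Consider the models with uniform label in which the variables $X_v$ for $v\in S$ and the features $\phi_B(X_B)$ are conditionally independent. Restrict each conditional distribution to an $\ell_1$-net of radius $h$, which has at most $(3/h)^b$ members on $b$ symbols. Extend each model to $X$ by drawing the blocks independently from the kernels $\kappa_B$. Let $\mathcal F$ be the list of these models over all $S$. Counting gives

$$\log|\mathcal F|\lesssim\delta_0^{-3}\Big[\log k+(a+\delta_0^{-4m})\log\frac1{\delta_0}\Big]\lesssim n\delta_0.\tag{7}$$

**Theorem 5.** *Under the assumptions of Theorem 3, for every $P\in\mathcal P_\delta$ with marginal $\mu$ there is $Q'\in\mathcal F$ such that*

$$\mathcal L(P,\eta^{Q'})\lesssim\beta_m(\delta),\qquad\|P-Q'\|_1\lesssim\delta^{1/4}.$$

The proof is in the Appendix.

### B. The Algorithm

> **Algorithm 1** Markov estimation on compressed blocks
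>
> **Input:** the marginal $\mu$ and $n$ labeled samples, split into halves.
> 1. Construct $\mathcal F$ from $\mu$.
> 2. On the first half, select from the posteriors of $\mathcal F$ by least squares. Also compute the posteriors of $\hat P^{(M)}$ and $\hat P$.
> 3. On the second half, select among these three candidates by least squares.

Least squares is applied to each response $\mathbb 1\{Y=y\}$ separately. For (2), both selections instead minimize the empirical error of the MAP rule.

*Proof of the upper bounds in Theorem 3.* For responses and $M$ fixed candidates in $[0,1]$, least squares has expected squared $L^2$ error at most twice that of the best candidate plus $O(\log(2M)/n)$ [11, Thm. 7.1]. By (7) and Theorem 5, the first candidate has expected loss $O(\beta_m(\delta))$.

An empirical distribution from $n$ samples on $b$ symbols has $\mathbb EH^2\le b/n$. Applying this to the label and to each modality within each class gives $\mathbb EH^2(\hat P^{(M)},P^{(M)})\lesssim ka/n$. By (5), the other two candidates have expected losses $O(\delta+ka/n)$ and $O(a^k/n)$.

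The minimum of the three bounds is at most a constant times the right side of (1). Step 3 adds $O(1/n)$, which is absorbed because $1/n\le\min\{\delta,a^k/n\}$.

For classification, Hoeffding's inequality gives selection cost $O(\sqrt{\log(2M)/n})$. By (6), the three candidates have expected excess errors $O(\delta^{1/4})$, $O(\sqrt{\delta+ka/n})$ and $O(\sqrt{a^k/n})$. This gives (2) in the same way. ∎

## IV. Hard Instances

Each construction is a family $P_s$, $s\in\{\pm1\}^J$, with a common marginal, so $\mu$ reveals nothing about $s$. We use Assouad's method [12] in the following form. If $s$ is uniform and $H^2(P_s,P_{s'})\le\xi$ whenever $s,s'$ differ in one entry, then

$$\mathbb E\big(\mathbb E[s_j\mid\text{data}]\big)^2\le n\xi.\tag{8}$$

Indeed, if $A_\pm$ are the laws of the data given $s_j=\pm1$, the left side equals $\frac12\sum(A_+-A_-)^2/(A_++A_-)\le H^2(A_+,A_-)\le n\xi$.

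### A. Two Weakly Separated Classes

Let $u$ be the uniform distribution of $X$. We use two orthonormal systems $\varphi_1,\dots,\varphi_J$ in $L^2(u)$, both consisting of normalized differences of two indicators.

- System I uses disjoint pairs of inputs, so $J=\lfloor a^k/2\rfloor$.
- System II uses disjoint pairs of symbols within each modality, so $J=k\lfloor a/2\rfloor$.

For $\theta\le1$, put $\zeta_s=\theta J^{-1/2}\sum_js_j\varphi_j$. This variable is symmetric with variance $\theta^2$, and $\mathbb E_u\zeta_s^4\le3\theta^4$. In System I, the last bound holds because $\zeta_s^2\le3\theta^2/2$. In System II, it holds because $\zeta_s$ is a sum of independent symmetric variables of kurtosis at most $3/2$. Hölder's inequality then gives $\mathbb E_u|\zeta_s|\ge\theta/\sqrt3$.

Let $g_s$ be $\zeta_s$ clipped to $[-\frac12,\frac12]$. Then $\mathbb E_ug_s=0$ and $\|g_s-\zeta_s\|\le\|\zeta_s^2\|\le\sqrt3\theta^2$, with norms in $L^2(u)$. Define

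$$P_s(x,y)=\tfrac1m\,u(x)\,(1+t_yg_s(x)),\qquad t=(1,-1,0,\dots,0).$$

*Fitness.* With $g_{s,v}=\mathbb E_u[g_s|X_v]$, we have $P_s^{(M)}=\frac1mu\prod_v(1+t_yg_{s,v})$. The terms of degree at least two in this product have total squared norm at most $e^{\theta^2}-1-\theta^2$. Therefore

$$\chi^2(P_s,P_s^{(M)})\lesssim\Big\|g_s-\sum_vg_{s,v}\Big\|^2+\theta^4 .$$

The sum is the projection of $g_s$ onto additive functions. The fitness is thus $O(\theta^2)$ in System I. It is $O(\theta^4)$ in System II, where $\zeta_s$ is additive.

*Error.* A classifier $\hat y$ has excess error $\frac1m\mathbb E_u[|g_s|-t_{\hat y}g_s]$. Clipping is a contraction, so (8) holds with $\xi\lesssim\theta^2/J$. By Cauchy–Schwarz, the average of $\mathbb E_u[t_{\hat y}\zeta_s]$ over $s$ and the data is at most $\theta\sqrt{n\xi}$. The average excess error is therefore at least

$$\tfrac1m\big(\theta/\sqrt3-\theta\sqrt{n\xi}-2\sqrt3\theta^2\big).$$

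For a small constant $c$, take $\theta^2=c\min\{\delta,a^k/n\}$ in System I and $\theta^2=c\min\{\sqrt\delta,ka/n\}$ in System II. This proves the lower bound in (2). Since $\mathcal L^*\ge(\mathcal E^*)^2$ by (6), it also gives

$$\mathcal L^*\gtrsim\min\{\sqrt\delta,ka/n\}+\min\{\delta,a^k/n\}.\tag{9}$$

### B. A Third Class That Hides the Signal

Bound (9) proves the lower bound in (1) unless $m\ge3$, δ is small and $ka/n>\sqrt\delta$. In that case, set $\epsilon=c\min\{\beta_m(\delta),ka/n\}$ and let $\lambda>1$ solve $\lambda e^{-\lambda}=\epsilon$. Then $\Lambda/4\le\lambda\lesssim\Lambda$. The assumption on $n$ gives $k\ge\sqrt\delta\,n/a\ge\lambda^2$.

Declare one symbol of each modality *null*, and call the other $I=k(a-1)$ modality–symbol pairs *items*. Group the items into $J=\lfloor I/2\rfloor$ pairs, and give the items of pair $j$ the signs $s_j$ and $-s_j$. A leftover item has sign $0$. Define four product distributions by their item probabilities, with each null symbol taking the remaining mass:

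$$r:\ \frac\epsilon I,\qquad q_\pm:\ \frac\epsilon I\Big(1\pm\frac{\text{sign}}2\Big),\qquad q_0:\ \frac\lambda I .$$

Put $\Delta=q_++q_--2r$. The class distributions of $P_s$ are

$$q_+,\quad q_-,\quad q_0-\Delta,\quad\text{and }q_0\text{ for every further class}.$$

Their average is $\mu=(2r+(m-2)q_0)/m$, which does not depend on $s$. All single-modality marginals of $\Delta$ vanish, so the third class of $P_s^{(M)}$ is $q_0$.

*Fitness.* The null probability of modality $v$ under $q_\pm$, divided by that under $r$, is $1\mp\tau_v$, where $|\tau_v|\le\epsilon/k$ and $\sum_v\tau_v=0$. The product of these factors is $1+O(\epsilon^2/k)$. With one factor omitted, it is $1+O(\epsilon/k)$. Thus an input $x$ containing $i$ items satisfies

$$|\Delta(x)|\lesssim\begin{cases}\epsilon^2/k,&i=0,\\ \epsilon^2/(kI),&i=1,\\ (3\epsilon/(2I))^i,&i\ge2,\end{cases}\qquad q_0(x)\gtrsim\frac\epsilon\lambda\Big(\frac\lambda I\Big)^i .$$

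The last bound uses $(1-\lambda/k)^k\asymp e^{-\lambda}$. At most $I^i/i!$ inputs contain $i$ items. Since $k\ge\lambda^2$, we obtain $\|\Delta\|_1\lesssim\epsilon^2$ and $|\Delta|/q_0\lesssim\epsilon/\lambda$. Hence $P_s$ is positive and

$$\chi^2(P_s,P_s^{(M)})=\frac1m\sum_x\frac{\Delta^2}{q_0-\Delta}\lesssim\frac{\epsilon^3}\lambda\lesssim c^3\delta .$$

For small $c$, the family lies in $\mathcal P_\delta$.

*Loss.* Flipping one entry of $s$ changes $P_s$ by $O(\epsilon/I)$ in $\ell_1$, so (8) holds with $n\xi\le1/2$. Every estimate of $s_j$ therefore has mean squared error at least $1/2$.

Let $x^j$ be the input containing only the first item of pair $j$. Then $\mu(x^j)\asymp r(x^j)\asymp\epsilon/I$ and

$$P_s(1|x^j)-P_s(2|x^j)=\frac{r(x^j)}{m\mu(x^j)}\big(s_j+O(\epsilon/k)\big).$$

Each of these $J$ inputs contributes at least a constant times $\epsilon/I$ to the average loss. So $\mathcal L^*\gtrsim\epsilon$, which together with (9) proves the lower bound in (1). ∎

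## V. Conclusion

For equally likely labels and a known marginal, Theorem 3 gives the optimal trade-off between sample size and fitness in the stated range. When $ka/n\le\beta_m(\delta)$, the better of the Markov and empirical posteriors is already optimal in order. With fewer labels, block compression lowers the loss to order $\beta_m(\delta)$, and no learner can do better.

We have not optimized the exponent $4m+5$ or the dependence on $m$. Algorithm 1 is an exhaustive search, and we make no claim of computational efficiency.

## Appendix: Proof of Theorem 5

The losses of posteriors are bounded, so we may assume that δ is small. Put $Q=P^{(M)}$.

### A. Choice of Blocks

Let $L\in[8\Lambda,9\Lambda]$ be a multiple of $\delta^2$. For each pair of labels, let $c_v$ be the squared Hellinger distance between their distributions of $X_v$. For each positive multiple of $\delta^2$ up to $L$, put in $S$ the first $v$, if any, at which $c_1+\dots+c_v$ reaches it. Then $|S|\le m^2L/\delta^2\le\delta_0^{-3}$.

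Call the pair *near* if $\sum_vc_v<L$, and *far* otherwise. For a near pair, every block has $c$-weight below $\delta^2$. For a far pair, this holds for the *early* blocks, which precede the index where $L$ is reached. The early blocks have total weight below $L$, and together with $S$ they have weight at least $L$.

Write $U_0=X_S$, and let $U_1,\dots,U_T$ be the blocks of $X$. Put $Z_0=U_0$, $Z_j=\phi_j(U_j)$ and $Z=(Z_0,\dots,Z_T)$. Let $K$ be the channel that independently redraws each $U_j$, $j\ge1$, from $\kappa_j(\cdot|Z_j)$. Define

$$\bar Q=QK,\qquad\nu=Q_X,\qquad\bar\nu=\bar Q_X .$$

Both $Q$ and $\bar Q$ are positive, make the $U_j$ independent given $Y$, and give $(Y,Z)$ the same law. Denote their class distributions by $q_y,\bar q_y$, the block marginals by $q_{y,j},\bar q_{y,j}$, and the class expectations by $\mathbb E_y,\bar{\mathbb E}_y$.

Redrawing replaces $r_{y,B}/\bar r_B$ by its average over a cell of $\phi_B$, which changes it by at most $h$. Thus $\|\mu^\circ-\mu^\circ K\|_1\le Th\le2\delta_0$. Also $H(\nu,\mu^\circ)\le2H(\nu,\mu)\le2\sqrt\delta$ by the choice of $\mu^\circ$. The triangle inequality and contraction give

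$$H^2(\nu,\bar\nu)\lesssim\delta.\tag{10}$$

We will prove

$$\|Q-\bar Q\|_1\lesssim\delta^{1/4},\qquad D(\bar Q,Q)\lesssim\beta_m(\delta).\tag{11}$$

This implies the theorem. Some $Q'\in\mathcal F$ has $\|Q'-\bar Q\|_1\le(|S|+T)h\lesssim\delta$, which gives the $\ell_1$ claim. For the loss, apply (5) to $(P,Q)$, $(\bar Q,Q)$ and $(\bar Q,Q')$. Use (4) to pass from $\bar\nu$ to $\mu$ at additive cost $O(\delta)$, and finish with the triangle inequality in $L^2(\mu)$.

### B. Reduction to One Cluster

Call the connected components of the graph of near pairs *clusters*, and let $W$ be the cluster of $Y$.

Split the blocks at random into two groups. For a far pair, the weight of the early blocks in one group has variance at most $\delta^2L/4$. By Chebyshev's inequality and a union bound, some split gives each group, together with $S$, weight at least $L/4$ for every far pair. The corresponding Hellinger affinities are at most $e^{-L/8}\le\delta$. Maximum likelihood from $U_0$ and either group therefore yields estimates $\hat W,\hat W'$ of $W$ with error probability $O(\delta)$ under $Q$.

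By (4) and (10), $\bar\nu(\hat W\ne\hat W')\lesssim\delta$. Under $\bar\nu$, these estimates are independent given $Z$. Hence $\hat W$ equals its conditional mode $\omega(Z)$ except with probability $O(\delta)$. By (4), the same event has probability $O(\delta)$ under $\nu$.

So $W=\omega(Z)$ except with probability $O(\delta)$ under $Q$, and hence under $\bar Q$. Comparing with the laws of $(\omega(Z),X)$ gives $H^2(Q_{WX},\bar Q_{WX})\lesssim\delta$. Thus (10) remains true after conditioning on any cluster.

Both quantities in (11) are at most the averages of their conditional versions. We may therefore assume a single cluster with at most $m$ labels. Chaining near pairs gives, for all labels $y,y'$ and $j\ge1$,

$$H(q_{y,j},q_{y',j})\lesssim\delta,\qquad\sum_{j\ge1}H^2(q_{y,j},q_{y',j})\lesssim\Lambda.\tag{12}$$

In particular, $q_{y,j}$ and $\bar q_{y,j}$ are within $O(\delta)$ in $H$ of the $j$th marginals of $\nu$ and $\bar\nu$, respectively. By (10),

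$$\sigma_{y,j}\triangleq H^2(q_{y,j},\bar q_{y,j})\lesssim\delta.\tag{13}$$

### C. The Bound in $\ell_1$

Let $A\subseteq\{1,\dots,T\}$. To *center* a function $g(U_A)$, subtract its mean given $Z_A$ under the kernels $\kappa_j$. The result $f$ satisfies $\bar{\mathbb E}_yf=0$ and $\mathbb E_yf=\mathbb E_yg-\bar{\mathbb E}_yg$ for all $y$.

Put $N_y(f)=\mathbb E_yf^2+\bar{\mathbb E}_yf^2$. If $f$ is centered and $F$ depends on other blocks, then $\mathbb E_{\bar\nu}[fF]=0$. By (3) and (10),

$$\Big|\sum_y\mathbb E_yf\,\mathbb E_yF\Big|^2\lesssim\delta\sum_yN_y(f)N_y(F).\tag{14}$$

We now use the low rank of pairwise correlations in a product mixture, as in [10]. Fix $y$, and suppose that $m+1$ disjoint sets $A$ satisfy $\|q_{y,A}-\bar q_{y,A}\|_1\ge\rho$. Let $f_A$ be the centered sign of $q_{y,A}-\bar q_{y,A}$. The vectors $(\mathbb E_{y'}f_A)_{y'}$ have norm at least $\rho$ and, by (14), pairwise inner products $O(\sqrt\delta)$. Their Gram matrix is singular, so it is not strictly diagonally dominant. Hence $\rho\lesssim\delta^{1/4}$.

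Take $\rho=C\delta^{1/4}$ with $C$ large enough to exclude this. Scan the blocks in order, closing a group whenever its $\ell_1$ distance reaches $\rho$. At most $m$ groups close. By (13), each has distance at most $\rho+O(\sqrt\delta)$, and the remainder has distance below $\rho$. Therefore

$$\|q_y-\bar q_y\|_1\lesssim\delta^{1/4},\qquad\sum_j\sigma_{y,j}\lesssim\delta^{1/4}.\tag{15}$$

The second bound follows from $\prod_j(1-\sigma_{y,j}/2)=1-H^2(q_y,\bar q_y)/2$. This proves the first part of (11).

### D. Two Labels

A cluster with one label is covered by (5) and (10). For two labels, we show $H^2(q_1,\bar q_1)\lesssim\sqrt\delta$. Symmetry and (5) then give (11).

Let $\psi$ denote clipping to $[-1,1]$, so that $t\psi(t)=\Phi(t)$. Suppose disjoint sets $A,B$ both have squared Hellinger distance at least $\rho=C\sqrt\delta$ between $q_1$ and $\bar q_1$. Here $C$ is large, and the implied constants below do not depend on it.

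Put $s=q_{1,A}/\bar q_{1,A}-1$, and let $f$ be $\psi(s)$ centered. Then $|f|\le2$ and

$$e\triangleq\mathbb E_1f=\bar{\mathbb E}_1\Phi(s)\ge\rho,\qquad N_1(f)=\bar{\mathbb E}_1[(2+s)f^2]\le7e.$$

The last bound uses $\bar{\mathbb E}_1f^2\le e$ and splits according to whether $|s|\le1$. Rescaling, and repeating for $B$, gives centered functions $f_A,f_B$, bounded by 2, each with $\mathbb E_1f=\rho$ and $N_1(f)\le7\rho$. Name the sets so that $b\triangleq N_2(f_B)\ge N_2(f_A)$.

Apply (14) three times.

1. With $F=1$, it gives $\mathbb E_2f_A\le-\rho/2$ and $\mathbb E_2f_B\le-\rho/2$.
2. With $f=f_A$ and $F=f_B$, it gives $\rho^2\lesssim\sqrt\delta(\rho+b)$. So $b\gtrsim C\rho$. By (4) and (10), $b\le3\mathbb E_2f_B^2+O(\rho)$, and hence $\mathbb E_2f_B^2\ge b/4$.
3. With $f=f_A$ and $F=f_B^2$, it gives $\rho b/8-7\rho^2\lesssim\sqrt\delta(\rho+b)$.

The last inequality forces $\rho\lesssim\sqrt\delta$, a contradiction for large $C$. The scan of Part C, now using $H^2$, therefore closes at most one group. This yields $H^2(q_1,\bar q_1)\le2\rho+O(\delta)$.

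### E. Three or More Labels

We bound the contribution of each label to $D(\bar Q,Q)$, and call the label under consideration 1. Put

$$\eta(z)=Q(Y=1|Z=z),\qquad s_j=\frac{q_{1,j}}{\bar q_{1,j}}-1,\qquad M_j=\prod_{i=1}^j(1+s_i).$$

The contribution is $\mathbb E_{\bar\nu}\Phi(\eta(Z)(M_T-1))$. Under $\bar\nu$, given $Z$, the $s_j$ are independent with mean zero. Define

$$\ell=\sum_j\mathbb E_{\bar\nu}\Phi(\eta(Z)s_j).$$

*Step 1: the contribution is $O(\ell+\sqrt\delta)$.* Let $\vartheta$ be the first $j$ with $M_j>2$, or $\infty$ if there is none, and put $M^*=M_{\vartheta\wedge T}$. The function $\Psi(t)=\int_0^t\psi$ satisfies

$$\Phi/2\le\Psi\le\Phi,\qquad\Psi(t+t')\le\Psi(t)+\psi(t)t'+2\Phi(t').$$

The stopped martingale $\eta(Z)M_{j\wedge\vartheta}$ has increments bounded by $2\eta(Z)|s_j|$. Summing the last inequality along it, in the manner of [13], gives $\mathbb E_{\bar\nu}\Phi(\eta(Z)(M^*-1))\le16\ell$.

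Let $\varepsilon_1=\|q_1-\bar q_1\|_1$. Since $q_1(\vartheta\le T)\ge2\bar q_1(\vartheta\le T)$, we have $q_1(\vartheta\le T)\le\varepsilon_1$. Independence of the blocks under $\bar q_1$ and (15) give

$$\mathbb E_{\bar\nu}[\eta(Z)|M_T-M^*|]\le\bar{\mathbb E}_1|M_T-M^*|\le\varepsilon_1\,q_1(\vartheta\le T)\lesssim\sqrt\delta .$$

The claim follows from $\Phi(t+t')\le4\Phi(t)+4|t'|$. It remains to show $\ell\lesssim(\delta\Lambda)^{1/3}$.

*Step 2: tests for single blocks.* For a value $z$ of $Z$, let $z[j,u]$ be $z$ with entry $j$ replaced by $\phi_j(u)$. Let $f_j^z$ be the centered version of

$$u\mapsto\psi\big(\eta(z[j,u])\,s_j(u)\big).$$

It does not depend on $z_j$. For every $z$,

$$(f_j^z)^2\le e_j\triangleq2\psi(s_j)^2+2\mathbb E_{\kappa_j}[\psi(s_j)^2|Z_j]\le4 .$$

As in (5), $\bar{\mathbb E}_1e_j\le4\bar{\mathbb E}_1\Phi(s_j)\lesssim\sigma_{1,j}$. Put $\bar b_{y,j}=\mathbb E_ye_j+\bar{\mathbb E}_ye_j$. By (4), $\bar b_{y,j}\lesssim\sigma_{1,j}+\sigma_{y,j}+H^2(q_{1,j},q_{y,j})$. Thus (12) and (15) give

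$$\sum_j\bar b_{y,j}\lesssim\Lambda.\tag{16}$$

This is the source of the logarithm in $\beta_m$.

Define $w_{y,j}(z)=\mathbb E_yf_j^z$ and $b_{y,j}(z)=N_y(f_j^z)\le\bar b_{y,j}$. By (3), $w_{y,j}(z)^2\le2\sigma_{y,j}\bar b_{y,j}$. We claim that

$$\sum_j\mathbb E_1w_{1,j}(Z)\ge\ell,\qquad\sum_j\mathbb E_yb_{y,j}(Z)\lesssim\ell+\sqrt\delta\Lambda.\tag{17}$$

For the first claim, independence and centering give

$$\mathbb E_1w_{1,j}(Z)=\bar{\mathbb E}_1[s_j\psi(\eta(Z)s_j)]=\frac{\mathbb E_{\bar\nu}\Phi(\eta(Z)s_j)}{Q(Y=1)} .$$

For the second, put $V=\sum_jf_j^Z(U_j)^2$. The left side, averaged over $y$, equals $\mathbb E_\nu V+\mathbb E_{\bar\nu}V$. Centering reduces second moments under $\bar\nu$, so $\mathbb E_{\bar\nu}V\le\ell$. Also $V\le\sum_je_j$, which within each class is a sum of independent bounded variables with mean $O(\Lambda)$. So $V$ has second moment $O(\Lambda^2)$ under both laws, and (3) gives $\mathbb E_\nu V\le\ell+O(\sqrt\delta\Lambda)$.

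*Step 3: a test for pairs of blocks.* Draw $Z'$ from the law of $Z$ in class 1, independently of everything else. Let $Z^{ij}$ be $Z$ with entries $i,j$ taken from $Z'$. Within any class, $Z^{ij}$ is independent of $(U_i,U_j)$. By (12), its law is within $O(\delta)$ in $\ell_1$ of the law of $Z$. Set

$$F_{ij}=f_i^{Z^{ij}}(U_i),\qquad G=\sum_{i\ne j}F_{ij}F_{ji},$$

where $i,j\ge1$. All expectations below include $Z'$. Then $\mathbb E_{\bar\nu}G=0$, whereas

$$\begin{aligned}\mathbb E_yG&=\sum_{i\ne j}\mathbb E_y\big[w_{y,i}(Z^{ij})\,w_{y,j}(Z^{ij})\big]\\&\ge\mathbb E_y\Big(\sum_jw_{y,j}(Z)\Big)^2-2\sum_j\sigma_{y,j}\bar b_{y,j}-O(\delta)\Big(\sum_j\sqrt{\sigma_{y,j}\bar b_{y,j}}\Big)^2 .\end{aligned}$$

The two errors come from the diagonal terms and from replacing $Z^{ij}$ by $Z$. Both are $O(\delta\Lambda)$ by (13), (15) and (16). The leading term is nonnegative in every class, and at least $\ell^2$ in class 1 by (17). Hence

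$$\mathbb E_\nu G\ge\ell^2/m-O(\delta\Lambda).\tag{18}$$

*Step 4: the second moment of the test.* Fix a class $y$ and condition on $(Z,Z')$. The blocks are then independent, with laws $p_j=q_{y,j}(\cdot|Z_j)$ under $Q$ and $\kappa_j=\kappa_j(\cdot|Z_j)$ under $\bar Q$. Put

$$d_j=H^2(p_j,\kappa_j),\quad\Sigma=\sum_jd_j,\quad B_{ij}=\mathbb E_{p_i}F_{ij}^2+\mathbb E_{\kappa_i}F_{ij}^2,\quad\Gamma=\sum_{i\ne j}B_{ij}B_{ji}.$$

By (3), the mean $\gamma_{ij}=\mathbb E_{p_i}F_{ij}$ satisfies $\gamma_{ij}^2\le2d_iB_{ij}$. With $\tilde F_{ij}=F_{ij}-\gamma_{ij}$,

$$G=\sum_{i\ne j}\gamma_{ij}\gamma_{ji}+2\sum_i\sum_{j\ne i}\tilde F_{ij}\gamma_{ji}+\sum_{i\ne j}\tilde F_{ij}\tilde F_{ji}.$$

Under $Q$ the three parts are orthogonal. So are the terms of the second part for different $i$, and the terms of the third for different unordered pairs. By Cauchy–Schwarz, the three conditional second moments are at most $4\Sigma^2\Gamma$, $8\Sigma\Gamma$ and $2\Gamma$. Under $\bar Q$ the means vanish, and the conditional second moment of $G$ is at most $2\Gamma$. Consequently

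$$\mathbb E_yG^2+\bar{\mathbb E}_yG^2\le6\,\mathbb E_y[(1+\Sigma)^2\Gamma].$$

Replacing $Z^{ij}$ by $Z$ again and using (16) and (17),

$$\mathbb E_y\Gamma=\sum_{i\ne j}\mathbb E_y\big[b_{y,i}(Z^{ij})b_{y,j}(Z^{ij})\big]\le\mathbb E_y\Big(\sum_jb_{y,j}(Z)\Big)^2+O(\delta\Lambda^2)\lesssim\Lambda\ell+\sqrt\delta\Lambda^2 .$$

This controls the event $\Sigma\le8$.

For the other event, note that the $d_j$ are independent in class $y$, lie in $[0,2]$, and have means $\sigma_{y,j}$. By (15) and Chernoff's bound,

$$q_y(\Sigma>8)\le(\mathrm e\,\mathbb E_y\Sigma/8)^4\lesssim\delta,\qquad\mathbb E_y(1+\Sigma)^8\lesssim1 .$$

Moreover, $\sqrt\Gamma\le\sum_j(\mathbb E_{p_j}e_j+\mathbb E_{\kappa_j}e_j)$. This is a sum of independent variables in $[0,8]$ with total mean $O(\Lambda)$, so $\mathbb E_y\Gamma^4\lesssim\Lambda^8$. By Hölder's inequality, the event $\Sigma>8$ contributes $O(\sqrt\delta\Lambda^2)$. Thus

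$$\mathbb E_\nu G^2+\mathbb E_{\bar\nu}G^2\lesssim\Lambda\ell+\sqrt\delta\Lambda^2.\tag{19}$$

*Step 5: conclusion.* We may assume $\ell\ge\delta^{1/3}$. For small δ, (18) is then at least $\ell^2/(2m)$, and (19) is $O(\Lambda\ell)$. Adjoining the independent variable $Z'$ does not change $H(\nu,\bar\nu)$, so (3) and (10) give

$$\ell^4\lesssim\delta\Lambda\,\ell .$$

Hence $\ell\lesssim(\delta\Lambda)^{1/3}$, which proves (11) and Theorem 5. ∎
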